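# ADMM-SC Under Partial Participation: An Exact Penalty Threshold for the Federated Distributionally Robust SVM with Four or More Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the training of the federated distributionally robust support vector machine (FDR-SVM) of Ibrahim et al. when clients may skip rounds. Their ADMM-SC algorithm adds a term $\tau_g\|w\|^2$, with $\tau_g>0$, to the objective of client $g$. Their guarantee needs all $G$ clients in every round and, for equal weights and a common $\tau$, a penalty $\rho=O(\tau/G^3)$. We let the server reuse the last message of each absent client, as in FedADMM. We prove that $\rho\le 2\min_g\tau_g$ gives convergence under every schedule in which each client participates infinitely often. For every $G\ge4$, this condition cannot be improved. Given any larger penalty, and any positive radii below half the label-flipping cost, we construct a periodic schedule and training sets on which the objective error exceeds any prescribed level infinitely often, from almost every initial state. Damping does not change the threshold. Finally, four is the smallest number of clients for which the condition is sharp: with two or three clients, a strictly larger penalty still guarantees convergence.

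## 1 Introduction

Plants that train a fault classifier together do not stay connected at all times. A site may go offline for maintenance and return much later. The server must then either wait or continue with the last message it received from that site.

Ibrahim et al. [2025] introduced the FDR-SVM for federated classification with uncertain features and labels. One of their training methods, ADMM-SC, is the alternating direction method of multipliers (ADMM) with a term $\tau_g\|w\|^2$ added at each client. Their Theorem 3 assumes that the server waits for everyone. For equal weights and a common $\tau$, it guarantees convergence when

$$\rho\le \frac{4\tau}{G(G-1)(G+2)}. \tag{1}$$

With four clients this forces $\tau\ge18\rho$, and their experiments show that the added regularization can cost considerable accuracy. They leave partial participation as an open direction.

Under full participation, no such condition is needed. All the local models form one block, so classical two-block theory applies for every $\rho>0$ [Eckstein and Bertsekas, 1992; Boyd et al., 2011]. The added term does matter once clients can be absent, and we determine how large it must be.

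**Contributions.** Write $\tau_{\min}=\min_g\tau_g>0$. All results concern the FedADMM rule for absent clients, with arbitrary positive client weights and any damping factor in $(0,1]$.

1. We prove convergence for $\rho\le2\tau_{\min}$, assuming only that the losses are finite and convex and that each client participates infinitely often. This enlarges (1) by the factor $G(G-1)(G+2)/2$, which is $36$ for four clients. When absences have bounded length, $O(1/\epsilon)$ rounds give objective error $\epsilon$.

2. We prove a matching impossibility result for every $G\ge4$. If $\rho>2\tau_{\min}$, and the radii are positive and below half the label-flipping cost, then some periodic schedule and training set make the algorithm fail. One under-regularized client of arbitrarily small weight is enough.

3. We prove that for $G\in\{2,3\}$, convergence persists up to $\rho=2(1+k_0)\tau_{\min}$, where $k_0>0$ depends only on the weights and the damping. We do not determine the exact threshold in these two cases.

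## 2 Background and Prior Work

**Distributionally Robust Federated Learning.** The Wasserstein robust SVM is due to Shafieezadeh-Abadeh et al. [2019]. Ibrahim et al. [2025] federate it through a mixture of Wasserstein balls. They derive (1) from the multi-block analysis of Lin et al. [2015]. Hernandez et al. [2026] give a private multiclass extension, whose algorithm also updates every client in every round.

**ADMM with Partial Participation.** Independent random activation yields almost sure convergence on convex problems [Iutzeler et al., 2013]. The rule we study is that of FedDR [Tran-Dinh et al., 2021] and of the equivalent FedADMM [Wang et al., 2022]. Their analyses assume smooth losses and a sufficiently *large* penalty, as do those of Hong et al. [2016], Gong et al. [2022], and Zhou and Li [2023]. These results do not cover the hinge loss.

For nonexpansive maps, Chow et al. [2017] analyze cyclic updates with decreasing steps, or with small fixed steps under a strong monotonicity condition. Combettes and Eckstein [2018] and Pang [2019] obtain deterministic guarantees for different splitting methods. The counterexamples of Chen et al. [2016] and Xu and Wang [2026] concern three-block ADMM with every block updated. We know of no earlier necessary and sufficient penalty condition for nonsmooth, strongly convex losses under arbitrary participation.

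**Tools.** Our potential function is a scaled Douglas–Rachford envelope [Patrinos et al., 2014]. Themelis et al. [2022] use this envelope for strongly convex problems with full updates. We analyze it as in dual coordinate ascent [Shalev-Shwartz and Zhang, 2013]. Arbitrary update orders were studied for Dykstra's method by Hundal and Deutsch [1997].

Our counterexample borrows an idea from Paszkiewicz [2012] and Kopecká and Müller [2014]: long products of a few projections can imitate a chain of projections onto lines, and so turn a vector while barely shortening it. ADMM has memory, so their results do not apply directly. We give a separate finite-dimensional construction.

## 3 Problem Setting

There are $G\ge2$ clients with weights $\alpha_g>0$ summing to one. Client $g$ holds $N_g$ samples $(\hat x_{gi},\hat y_{gi})\in\mathbb R^P\times\{\pm1\}$. Moving features costs an arbitrary norm, whose dual we denote by $|\cdot|_*$. Flipping a label costs $\kappa>0$. The symbol $\|\cdot\|$ denotes the Euclidean norm.

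As in the ADMM formulation of Ibrahim et al. [2025], the feature support is $\mathbb R^P$. The worst-case hinge risk over the local Wasserstein ball of radius $\varepsilon_g$ is then [Shafieezadeh-Abadeh et al., 2019]

$$F_g(w)=\min_{\lambda\ge|w|_*}\ \lambda\varepsilon_g+\frac1{N_g}\sum_{i=1}^{N_g}\max\big\{(1-s_{gi})_+,\ (1+s_{gi})_+-\kappa\lambda\big\}, \tag{2}$$

where $s_{gi}=\hat y_{gi}\langle \hat x_{gi},w\rangle$. This function is convex and Lipschitz. ADMM-SC seeks the unique minimizer $w^*$ of

$$f=\sum_g\alpha_gf_g,\qquad f_g=F_g+\tau_g\|\cdot\|^2,\qquad \tau_g>0.$$

Fix a penalty $\rho>0$ and a damping factor $\theta\in(0,1]$. Put $\sigma_g=2\tau_g/\rho$, and let $J_g(u)$ minimize $f_g+\frac\rho2\|\cdot-u\|^2$. A *state* $v=(v_1,\dots,v_G)\in(\mathbb R^P)^G$ determines the local models, the messages, the global model, and the lags:

$$w_g=J_g(v_g),\qquad z_g=2w_g-v_g,\qquad w=\sum_g\alpha_gz_g,\qquad d_g=w_g-w.$$

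In round $t$, a nonempty set $S_t\subseteq[G]$ is active, and

$$v_g^{t+1}=\begin{cases}v_g^t+\theta\,(w^t-w_g^t),&g\in S_t,\\ v_g^t,&g\notin S_t.\end{cases} \tag{3}$$

This is FedDR. For $\theta=1$ it is FedADMM, with scaled multipliers $w_g-v_g$.

If $\theta=1$ and $S_t=[G]$, then (3) reproduces the local models of Algorithm 2 of Ibrahim et al. [2025]. Indeed, after one round their multipliers satisfy $\sum_g\alpha_g\mu_g^{(t)}=0$, and their variables $w^{(t)}-\mu_g^{(t)}$ then obey (3).

**Definition 1 (Fair Schedules and Safe Penalties).** A schedule $(S_t)$ is *fair* if each client belongs to infinitely many $S_t$. Fix $G,\theta,\kappa$, the numbers $\alpha_g,\tau_g,\varepsilon_g$, and a transport norm in each dimension. A penalty is *safe* if $w^t\to w^*$ for every dimension, training set, initial state, and fair schedule.

## 4 Convergence Guarantees

In this section, the $F_g$ may be any finite convex functions on $\mathbb R^P$. We write $\Delta u^t=u^{t+1}-u^t$ and $\langle u,u'\rangle_\alpha=\sum_g\alpha_g\langle u_g,u_g'\rangle$, with norm $\|\cdot\|_\alpha$.

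### 4.1 Any Number of Clients

Let $h_g=f_g/\rho-\frac12\|\cdot\|^2$ and $k=\max\{0,1-2\tau_{\min}/\rho\}$. Thus $k=0$ exactly when $\rho\le2\tau_{\min}$, and in that case every $h_g$ is convex. Define

$$\Lambda(v)=\sum_g\alpha_g\big[h_g(w_g)+\langle z_g,w_g\rangle\big]-\tfrac12\|w\|^2,\qquad \Lambda_t=\Lambda(v^t),\qquad \Lambda^*=f(w^*)/\rho.$$

**Proposition 1 (Potential Inequalities).** *Any two states $v,v'$ satisfy*

$$\Lambda(v')-\Lambda(v)+\tfrac12\|w'-w\|^2\le\langle d,z'-z\rangle_\alpha+\tfrac k2\sum_g\alpha_g\|w_g'-w_g\|^2. \tag{4}$$

*Along (3), under any schedule,*

$$\Lambda_t+\tfrac12\|w^t-w^*\|^2\le\Lambda^*+\tfrac k2\sum_g\alpha_g\|w_g^t-w^*\|^2, \tag{5}$$

$$\Lambda_{t+1}-\Lambda_t\ge\tfrac12\|\Delta z^t\|_\alpha^2-2k\sum_{g\in S_t}\|d_g^t\|^2. \tag{6}$$

*Proof.* See Appendix B.1.

For $k=0$ the potential never decreases. This alone does not give convergence, because many small steps could carry the global model far from an absent client. We exclude such drift by induction on the number of active clients.

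**Theorem 1 (Convergence).** *If $\rho\le2\tau_{\min}$, then $w^t$ and every $w_g^t$ converge to $w^*$, for every initial state and every fair schedule.*

*Proof.* See Appendix B.2.

**Theorem 2 (Round Complexity).** *Suppose $\rho\le2\tau_{\min}$ and each client is active at least once in any $D$ consecutive rounds. Then, for all $T\ge1$,*

$$\|w^T-w^*\|^2\le\frac{CD^2}{T},\qquad f\Big(\frac1T\sum_{t=T}^{2T-1}w^t\Big)-f(w^*)\le\frac{CD^2}{T}.$$

*Here $C$ depends on the problem and on $\rho,\theta,v^0$, but not on $D$, $T$, or the schedule.*

*Proof.* See Appendix B.3.

### 4.2 At Most Three Clients

If $G\le3$, at most two clients are active while another is absent. Two clients cannot move the global model far without a comparable change in the potential. This leaves room to absorb the negative term in (6).

**Theorem 3 (A Larger Range for Few Clients).** *Let $G\in\{2,3\}$. There is $k_0>0$, depending only on the weights and $\theta$, such that the conclusion of Theorem 1 holds whenever $\rho\le2(1+k_0)\tau_{\min}$.*

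*Proof.* See Appendix B.4.

## 5 Sharpness of the Threshold

### 5.1 An Unstable Linear Model

Given subspaces $H_g\subseteq\mathbb R^P$ with orthogonal projectors $\Pi_g$, the *linear model* is (3) with $J_g=\Pi_g/(1+\sigma_g)$. It describes clients whose losses enforce $w\in H_g$.

**Proposition 2 (Instability).** *Let $G\ge4$ and $\rho>2\tau_{\min}$. There are an integer $m$, a basis $\{n_{gi}:g\in[G],\,i\in[m]\}$ of $\mathbb R^{Gm}$, and a fair periodic schedule with $S_t\ne[G]$ for all $t$, with the following property. For $H_g=\{n_{g1},\dots,n_{gm}\}^\perp$, the map given by one period of the linear model has spectral radius greater than one.*

*Proof.* See Appendix B.5.

In the construction, a client with $2\tau_g<\rho$ leaves. Three other clients vary their participation frequencies so that the global error slowly turns into nearly its own negative. The absent client then returns. Its message contains its local model with the positive coefficient $1-\sigma_g$, so catching up pushes the global model further in the new direction. The loss during the turn can be made smaller than this gain.

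### 5.2 Failure on the FDR-SVM

Robustness to label flips penalizes margins above one as well as below one. For large features, (2) therefore acts as an exact penalty for linear equations. This lets us transfer Proposition 2 to actual training sets.

**Theorem 4 (Failure Above the Threshold).** *Let $G\ge4$, $\rho>2\tau_{\min}$, and $0<\varepsilon_g<\kappa/2$ for every $g$. There are an integer $m$ and a fair periodic schedule such that the following holds. For every $E>0$, some training set with $m$ samples per client and $P=Gm$ features gives*

$$\limsup_{t\to\infty}\ \big(f(w^t)-f(w^*)\big)\ge E$$

*for Lebesgue-almost every initial state.*

*Proof.* See Appendix B.6.

For comparison, the zero classifier always has $f(0)=1$. Theorems 1, 3, and 4 together give the following.

**Corollary 1 (Exact Threshold).** *Suppose $0<\varepsilon_g<\kappa/2$ for all $g$. If $G\ge4$, the set of safe penalties is exactly $(0,2\tau_{\min}]$. If $G\in\{2,3\}$, it strictly contains this interval.*

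**Remark 1.** Theorem 4 is a worst-case statement. For equal weights, a common $\tau$, and $\theta=1$, the proof gives $m\le\lceil10G(\rho+2\tau)/(\rho-2\tau)\rceil$. The features grow with $E$. The period is long, and we do not estimate it.

**Remark 2.** The instability also occurs in ridge regression. For $F_g=L\operatorname{dist}(\cdot,H_g)^2$, the map $J_g$ is linear and tends to $\Pi_g/(1+\sigma_g)$ as $L\to\infty$. Under the hypotheses of Proposition 2, almost every state therefore grows exponentially once $L$ is large.

## 6 Conclusions

With four or more clients, $\tau_g\ge\rho/2$ at every client is exactly what ADMM-SC needs to tolerate arbitrary fair participation under rule (3). The requirement does not depend on the weights or the damping, and it does not grow with the number of clients. The exact thresholds for two or three clients, for a fixed dimension, and for a fixed maximal absence are not settled here.

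## A Preliminary Facts and Lemmas

We use three standard properties of proximal maps [Bauschke and Combettes, 2017]: $J_g$ is firmly nonexpansive, $2J_g-I$ is nonexpansive, and $\rho(v_g-w_g)\in\partial f_g(w_g)$. Subgradients of a finite convex function are bounded on bounded sets, so bounded local models imply bounded states and messages.

Choose $\xi_g\in\partial f_g(w^*)$ with $\sum_g\alpha_g\xi_g=0$. The state $v_g^*=w^*+\xi_g/\rho$ has $w_g=w=w^*$ and $\Lambda(v^*)=\Lambda^*$.

Jensen's inequality gives $\|\Delta w^t\|\le\|\Delta z^t\|_\alpha$. For $g\in S_t$, we have $\Delta z_g^t=2\Delta w_g^t+\theta d_g^t$. Hence

$$w_g^{t+1}=(1-\tfrac\theta2)w_g^t+\tfrac\theta2w^t+\tfrac12\Delta z_g^t,\qquad \|\Delta w_g^t\|,\ \|\Delta z_g^t\|\le\theta\|d_g^t\|. \tag{7}$$

For every client, active or not,

$$d_g^{t+1}=\big(1-\tfrac\theta2\mathbf 1_{g\in S_t}\big)d_g^t+\tfrac12\Delta z_g^t-\Delta w^t. \tag{8}$$

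Finally, on any bounded set of states,

$$f(w)/\rho-\Lambda(v)=\sum_g\alpha_g\big[h_g(w)-h_g(w_g)-\langle z_g,d_g\rangle\big]\le C\|d\|_\alpha. \tag{9}$$

The first lemma is standard perturbation theory [Kato, 1966].

**Lemma 1 (Averaging).** *Let $M(\delta)$ be a matrix that is analytic near $\delta=0$, and suppose $M(0)^j\to Q$ as $j\to\infty$. For each $t>0$,*

$$M(\delta)^{\lfloor t/\delta\rfloor}\to\exp\big(tQM'(0)Q\big)Q\qquad(\delta\downarrow0).$$

*Proof.* The matrix $M(0)$ is the identity on the range of $Q$ and has spectral radius below one on its kernel. Let $Q(\delta)$ be the analytic spectral projector for the eigenvalues near one. Put $U=Q(\delta)Q+(I-Q(\delta))(I-Q)$, so that $U(0)=I$.

The matrix $U^{-1}MU$ commutes with $Q$. Its derivative at zero is $M'(0)+[M(0),U'(0)]$, and $Q[M(0),U'(0)]Q=0$. It therefore equals $I+\delta QM'(0)Q+O(\delta^2)$ on the range of $Q$. On the kernel it is a uniform strict contraction in a suitable norm. Taking powers proves the claim. ∎

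**Lemma 2 (Many Projections from Two Matrices).** *Let $u_1,\dots,u_m$ be a basis of $\mathbb R^m$ consisting of unit vectors, and let $\eta>0$. There are invertible matrices $B_1,B_2$ and numbers $t_{j1},t_{j2}>0$ such that*

$$C_j=t_{j1}B_1^\top B_1+t_{j2}B_2^\top B_2$$

*satisfies $\|e^{-C_j}-u_ju_j^\top\|<\eta$ for every $j$.*

*Proof.* Let $U$ have columns $u_i$. For large $K$, take

$$B_1=\operatorname{diag}_i(K^i)U^{-1},\quad B_2=\operatorname{diag}_i(K^{-i})U^{-1},\quad t_{j1}=K^{-2j-1},\quad t_{j2}=K^{2j-1}.$$

Then $U^\top C_jU$ is diagonal. Its $j$th entry is $2/K$, and its other entries are at least $K$. Setting the $j$th entry to zero gives a positive semidefinite matrix $C_j'=C_j+O(1/K)$. Its kernel is spanned by $u_j$, and its other eigenvalues tend to infinity. Thus $e^{-C_j'}\to u_ju_j^\top$. Since both matrices are positive semidefinite, Duhamel's formula gives $\|e^{-C_j}-e^{-C_j'}\|\le\|C_j-C_j'\|\to0$. ∎

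**Lemma 3 (Null Sets).** *If $S\ne[G]$, the preimage of a Lebesgue-null set under a round with active set $S$ is null.*

*Proof.* Consider two states that agree outside $S$. Write their difference as $x+y$, where $x_g$ is the difference of the local models. Strong convexity gives $\langle x_g,y_g\rangle\ge\sigma_g\|x_g\|^2$. Let $\bar x=\sum_g\alpha_gx_g$, $\bar y=\sum_g\alpha_gy_g$, and $\alpha_S=\sum_{g\in S}\alpha_g<1$.

After the round, the difference at $g\in S$ is $(1-\theta)(x_g+y_g)+\theta(y_g+\bar x-\bar y)$. Its $\alpha$-inner product with $x+y$ is at least

$$\theta\big(\langle x,y\rangle_\alpha+\|y\|_\alpha^2+\|\bar x\|^2-\|\bar y\|^2\big)\ge\theta\big(\min_g\sigma_g\,\|x\|_\alpha^2+(1-\alpha_S)\|y\|_\alpha^2\big).$$

So the round map is uniformly strongly monotone in the active coordinates. It is also Lipschitz and leaves the other coordinates unchanged. It is therefore injective with a Lipschitz inverse on its image, and Lipschitz maps preserve null sets. ∎

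## B Proofs of Theoretical Results

### B.1 Proof of Proposition 1

The function $f_g/\rho$ is $\sigma_g$-strongly convex, with subgradient $v_g'-w_g'$ at $w_g'$. Hence

$$h_g(w_g)\ge h_g(w_g')-\langle z_g',w_g-w_g'\rangle-\tfrac k2\|w_g-w_g'\|^2. \tag{10}$$

Sum with weights $\alpha_g$ and use

$$\tfrac12\|w'\|^2-\tfrac12\|w\|^2=\sum_g\alpha_g\langle w,z_g'-z_g\rangle+\tfrac12\|w'-w\|^2.$$

This gives (4). Taking $v=v^*$ gives (5).

Adding (10) to its version with the states exchanged gives $\langle\Delta z_g^t,\Delta w_g^t\rangle\le k\|\Delta w_g^t\|^2$. Now apply (4) with $v=v^{t+1}$ and $v'=v^t$:

$$\Lambda_{t+1}-\Lambda_t\ge\sum_{g\in S_t}\alpha_g\Big[\langle w_g^{t+1}-w^t,\Delta z_g^t\rangle-\tfrac k2\|\Delta w_g^t\|^2\Big]-\tfrac12\|\Delta w^t\|^2.$$

For active $g$, we have $w_g^{t+1}-w^t=\theta^{-1}\Delta z_g^t-(2/\theta-1)\Delta w_g^t$. The right side is therefore at least

$$\Big(\frac1\theta-\frac12\Big)\|\Delta z^t\|_\alpha^2-\frac{2k}\theta\sum_{g\in S_t}\alpha_g\|\Delta w_g^t\|^2.$$

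Since $\theta\le1$, (7) yields (6). ∎

### B.2 Proof of Theorem 1

Here $k=0$. By (5) and (6), $\Lambda_t$ is nondecreasing, $w^t$ is bounded, and $\sum_t\|\Delta z^t\|_\alpha^2\le2(\Lambda^*-\Lambda_0)$. By (7), the local models are bounded, and hence so are the states. None of these bounds depends on the schedule.

For $0\le r\le G$, define

$$\omega_r(s)=\sup\big\{\|w^b-w^a\|:\ s\le a\le b,\ |S_a\cup\dots\cup S_{b-1}|\le r\big\}.$$

We show by induction on $r$ that $\omega_r(s)\to0$ as $s\to\infty$. Clearly $\omega_0=0$. Assume the claim for $r-1$, so that

$$\eta:=\omega_{r-1}(s)+\sup_{t\ge s}\max_g\|\Delta z_g^t\|\longrightarrow0.$$

Take rounds $a,\dots,b-1$, with $a\ge s$, whose active clients form a set $S$ of size $r$. Cut them into consecutive epochs, ending each epoch as soon as all of $S$ has appeared in it. A complete epoch without its final round involves at most $r-1$ clients, as does a final incomplete epoch. Thus any two global models within one epoch, including its endpoints, are within $\eta$ of each other.

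Fix an integer $q\ge1$. If there are fewer than $q$ complete epochs, then $\|w^b-w^a\|\le q\eta$. Otherwise, let $c$ be the end of the $q$th epoch. All global models between times $a$ and $c$ are within $q\eta$ of $w^c$. Each $g\in S$ has been active at least $q$ times, so (7) gives

$$\|d_g^c\|\le C(1-\theta/2)^q+q\eta+\eta/\theta.$$

Messages outside $S$ do not change between $c$ and $b$, and $\Lambda_b\ge\Lambda_c$. By (4) and boundedness,

$$\tfrac12\|w^b-w^c\|^2\le\langle d^c,z^b-z^c\rangle_\alpha\le C\max_{g\in S}\|d_g^c\|.$$

It follows that $\limsup_s\omega_r(s)\le C(1-\theta/2)^{q/2}$. Letting $q\to\infty$ completes the induction.

The case $r=G$ says that $w^t$ is Cauchy. Fairness and (7) then give $d^t\to0$. By (9), $f(w^t)/\rho\le\Lambda^*+o(1)$. Strong convexity gives $w^t\to w^*$, and hence $w_g^t\to w^*$. ∎

### B.3 Proof of Theorem 2

Let $e_t=\Lambda^*-\Lambda_t$, which is nonnegative and nonincreasing, and let $\beta=1-\theta/2$. Iterating (8) gives, for $t\ge T$,

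$$\|d^t\|_\alpha\le\beta^{\lfloor(t-T)/D\rfloor}\|d^T\|_\alpha+\tfrac32\sum_{s=T}^{t-1}\beta^{\lfloor(t-1-s)/D\rfloor}\|\Delta z^s\|_\alpha.$$

We have $\sum_{j\ge0}\beta^{\lfloor j/D\rfloor}=2D/\theta$. By (6) and Cauchy–Schwarz, $\sum_{s=T}^{2T-1}\|\Delta z^s\|_\alpha\le\sqrt{2Te_T}$. Summing over $t$ and applying (9) gives

$$\sum_{t=T}^{2T-1}\Big[\frac{f(w^t)-f(w^*)}\rho+e_t\Big]\le CD\big(1+\sqrt{Te_T}\big). \tag{11}$$

Thus $b_T=Te_T$ satisfies $b_{2T}\le2CD(1+\sqrt{b_T})$. By induction, $b_T\le\max\{1,b_1,16C^2D^2\}$ whenever $T$ is a power of two. Since $e_t$ is nonincreasing, twice this bound holds for all $T$.

The first assertion now follows from (5). The second follows from (11) and convexity. ∎

### B.4 Proof of Theorem 3

Assume $k\le1/4$. In this proof, constants $C$ depend only on the weights and $\theta$. For an interval of rounds $I=[a,b)$, put

$$\mathcal D(I)=\sum_{t\in I}\sum_{g\in S_t}\|d_g^t\|^2,\qquad \ell(I)=\sum_{t\in I}\|\Delta z^t\|_\alpha,$$

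$$\mathcal E(I)=\sum_{t\in I}\big(\|\Delta z^t\|_\alpha^2+|\Lambda_{t+1}-\Lambda_t|\big)+k\mathcal D(I).$$

Let $\Psi=\mathcal E+\mathcal D^{3/4}\mathcal E^{1/4}$. By Hölder's inequality, $\Psi$ is superadditive over disjoint intervals. We first prove that

$$\|w^b-w^a\|^2\le C\Psi(I)\quad\text{if at most two clients are active in }I. \tag{12}$$

**Step 1: One active client.** While only $g$ is active, its state is iterated by

$$u\mapsto(1-\tfrac\theta2)u+\theta(\alpha_g-\tfrac12)(2J_g-I)(u)+\text{const}.$$

This map is a contraction with factor $q=1-\theta\min\{\alpha_g,1-\alpha_g\}<1$. Since $\Delta v_g^t=-\theta d_g^t$, the lag shrinks by the factor $q$ in each round.

On such an interval $K$, the term of $\ell(K)$ with index $j\ge0$ is at most $\min\{\mathcal E(K)^{1/2},q^j\mathcal D(K)^{1/2}\}$. Bounding this minimum by its second entry, or by the geometric mean of its entries, gives

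$$\ell(K)^2\le C\min\big\{\mathcal D(K),\sqrt{\mathcal D(K)\mathcal E(K)}\big\}. \tag{13}$$

The same bound holds for any single round. Since $\sqrt{\mathcal D\mathcal E}\le\Psi$, this proves (12) when only one client is active.

**Step 2: Two active clients.** Let $S$ be the pair of clients active in $I$. Partition $I$ into runs $K_1,\dots,K_n$. A run is either one round with both clients active, or a maximal stretch with the same single client active. Let $K_j^+$ be the union of $K_j$ and its neighboring runs. Both clients are active in $K_j^+$.

Fix $g\in S$ and a time $t$ in $K_j$ or at its right endpoint. Let $s$ be the next activation of $g$ in $K_j^+$, or its last one if there is no next. By (7) and (13),

$$\|d_g^t\|\le2\|d_g^s\|+\ell(K_j^+)\le C\mathcal D(K_j^+)^{1/2}.$$

Hence $\max_{g\in S}\|d_g^t\|^2\le C\mathcal D(I)$ throughout $[a,b]$. Because $\sum_j\mathcal D(K_j^+)\le3\mathcal D(I)$, some time $c\in I$ satisfies the stronger bound

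$$\max_{g\in S}\|d_g^c\|^2\le C\mathcal D(I)/n.$$

Also, (13) and Cauchy–Schwarz give $\ell(I)^2\le Cn\sqrt{\mathcal D(I)\mathcal E(I)}$.

Apply (4) with $v=v^c$ and $v'=v^t$, for $t\in\{a,b\}$. The inner product is at most $\ell(I)\max_{g\in S}\|d_g^c\|$, in which $n$ cancels. Using $w_g^t-w_g^c=(w^t-w^c)+d_g^t-d_g^c$ for $g\in S$, we obtain

$$\tfrac12\|w^t-w^c\|^2\le\mathcal E(I)+C\mathcal D(I)^{3/4}\mathcal E(I)^{1/4}+k\|w^t-w^c\|^2+Ck\mathcal D(I).$$

Since $k\le1/4$ and $k\mathcal D\le\mathcal E$, (12) follows.

**Step 3: Summing the lags.** Fix $T$ and a client $g$. Let $t_1<\dots<t_r<T$ be its activations, and set $t_{r+1}=T$. Since $G\le3$, (12) applies to $I_0=[0,t_1)$ and to each $I_j=[t_j+1,t_{j+1})$. By (8),

$$\|d_g^{t_1}\|\le\|d_g^0\|+C\Psi(I_0)^{1/2},$$

$$\|d_g^{t_{j+1}}\|\le(1-\tfrac\theta2)\|d_g^{t_j}\|+C\|\Delta z^{t_j}\|_\alpha+C\Psi(I_j)^{1/2}.$$

Take $\ell_2$ norms in $j$, use superadditivity, and sum over $g$. With $\mathcal D,\mathcal E,\Psi$ now evaluated on $[0,T)$, this gives $\mathcal D+\|d^T\|_\alpha^2\le C(\|d^0\|_\alpha^2+\Psi)$. Young's inequality absorbs the factor $\mathcal D^{3/4}$, so

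$$\mathcal D+\|d^T\|_\alpha^2\le C_1\big(\|d^0\|_\alpha^2+\mathcal E\big), \tag{14}$$

where $C_1$ depends only on the weights and $\theta$.

**Step 4: Convergence.** Inequality (6) implies $\mathcal E\le3(\Lambda_T-\Lambda_0)+9k\mathcal D$. Inequality (5) implies $\Lambda_T\le\Lambda^*-\frac14\|w^T-w^*\|^2+k\|d^T\|_\alpha^2$. Together with (14),

$$\mathcal E+\tfrac34\|w^T-w^*\|^2\le3(\Lambda^*-\Lambda_0)+9kC_1\big(\|d^0\|_\alpha^2+\mathcal E\big).$$

Set $k_0=\min\{1/4,1/(18C_1)\}$. If $\rho\le2(1+k_0)\tau_{\min}$, then $k\le k_0$. So $\mathcal E$, $\mathcal D$, $w^T$, and $d^T$ are bounded uniformly in $T$. In particular, the states are bounded and $\Psi([t,\infty))\to0$.

If $s\ge t$ is the next activation of $g$, then (12) gives $\|d_g^t\|\le\|d_g^s\|+C\Psi([t,s))^{1/2}$. Both terms tend to zero as $t\to\infty$. Now (9) and the bound on $\Lambda_T$ give $f(w^t)\le f(w^*)+o(1)$. Hence $w^t$ and all $w_g^t$ converge to $w^*$. ∎

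### B.5 Proof of Proposition 2

Relabel the clients so that $\sigma_G<1$. Define

$$c_g=\alpha_g(1-\sigma_g),\qquad \nu_g=\frac\theta{1+\sigma_g},\qquad \chi=1-\sum_{g<G}c_g=\alpha_G+\sum_{g<G}\alpha_g\sigma_g.$$

Then $\gamma=c_G/\chi$ and $\nu=\nu_G$ lie in $(0,1)$. Call a matrix *unstable* if its spectral radius exceeds one. This is an open condition. A *word* is a finite sequence of active sets.

**Step 1: The target map.** For an $m\times m$ matrix $Y$, set

$$Z(Y)=\begin{pmatrix}(1+\gamma\nu)Y&-\gamma\nu I\\ \nu Y&(1-\nu)I\end{pmatrix}.$$

If $Y$ has a real eigenvalue $-\lambda$, then $Z(Y)$ has an invariant plane on which

$$\det(Z(Y)+I)=(1-\lambda)(2-\nu)-2\gamma\nu\lambda. \tag{15}$$

When this is negative, $Z(Y)$ has an eigenvalue below $-1$.

Take $m=\lceil10/(\gamma\nu)\rceil$ and $u_j=(\cos\frac{\pi j}m,\sin\frac{\pi j}m,0,\dots,0)\in\mathbb R^m$. The product $(u_mu_m^\top)\cdots(u_1u_1^\top)$ has eigenvalue $-\lambda$, where $\lambda=\cos^m(\pi/m)$. Since $1-\lambda\le\pi^2/(2m)<\gamma\nu/2$, the quantity (15) is negative.

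Perturb the $u_j$ slightly into a basis of unit vectors, and apply Lemma 2 with a small tolerance. This fixes $B_1,B_2,C_1,\dots,C_m$ such that $Z(e^{-C_m}\cdots e^{-C_1})$ is unstable. Put $B_g=0$ for $g\ge3$.

**Step 2: Subspaces and coordinates.** For $\delta>0$, let

$$H_g=\{(a,\sqrt\delta\,B_ga):a\in\mathbb R^m\}\subset\mathbb R^{2m}.$$

In the linear model, $z_g=(1-\sigma_g)w_g-(I-\Pi_g)v_g$. Write

$$w_g=(a_g,\sqrt\delta\,B_ga_g),\qquad -\sum_g\alpha_g(I-\Pi_g)v_g=(p,\sqrt\delta\,q).$$

Then $w=(a,\sqrt\delta\,b)$, where $a=p+\sum_gc_ga_g$ and $b=q+\sum_gc_gB_ga_g$. Projection onto $H_g^\perp$ gives

$$(I-\Pi_g)w=(-\delta B_g^\top r_g,\sqrt\delta\,r_g),\qquad r_g=(I+\delta B_gB_g^\top)^{-1}(b-B_ga).$$

A round with active set $S$ therefore acts by

$$\begin{aligned}
p^+&=p+\delta\theta\sum_{g\in S}\alpha_gB_g^\top r_g,\\
q^+&=q-\theta\sum_{g\in S}\alpha_gr_g,\\
a_g^+&=a_g+\nu_g\big(a-a_g+\delta B_g^\top r_g\big)\qquad(g\in S).
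\end{aligned} \tag{16}$$

These linear maps extend analytically to $\delta=0$.

Because $B_1$ is invertible, $H_1^\perp+H_3^\perp=\mathbb R^{2m}$. So the map $v\mapsto(p,q,a_1,\dots,a_G)$ is onto. For $\delta>0$, every eigenvalue of a word under (16) is thus an eigenvalue of that word in the linear model.

**Step 3: The fast variables.** Put

$$x=(p+c_Ga_G)/\chi,\qquad e_g=a_g-x\quad(g<G).$$

Then $a=x+\sum_{g<G}c_ge_g$. We use $(x,a_G)$ as slow coordinates and $(e,q)$ as fast coordinates.

Let $\delta=0$ and $\emptyset\ne S\subseteq A:=[G-1]$. A round leaves $x$, $a_G$, and the inactive $e_g$ unchanged. It also preserves the subspace $\{e=0\}$.

In the variables $(1+\sigma_g)e_g$, $g\in S$, the diagonal block of the round is $(1-\frac\theta2)I+\frac\theta2UR$. Here

$$R=\operatorname{diag}\Big(\frac{1-\sigma_g}{1+\sigma_g}\Big),\qquad (Uy)_g=2\sum_{h\in S}\alpha_hy_h-y_g.$$

In the $\alpha$-norm, $U$ has norm at most one and $R$ has norm below one. This block is therefore a strict contraction. The variable $q$ does not affect $e$, and its own coefficient is $1-\theta\sum_{g\in S}\alpha_g\in(0,1)$.

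Consequently, the fast block $K_S$ of the round has bounded powers, and $K_A^n\to0$. Fix $n\ge1$ such that

$$\big\|K_{\{2,3\}}^{n_2}K_{\{1,3\}}^{n_1}K_A^n\big\|\le\tfrac12\qquad\text{for all }n_1,n_2.$$

Let $W(n_1,n_2)$ consist of $n$ rounds of $A$, then $n_1$ rounds of $\{1,3\}$, then $n_2$ rounds of $\{2,3\}$. Because $G\ge4$, client $G$ is absent from this word. At $\delta=0$, its powers converge to a projector $Q$ that preserves the slow coordinates. The range of $Q$ lies in $\{e=0\}$, since that subspace is invariant and the slow coordinates determine the fixed point uniquely.

**Step 4: The slow variables.** Start $W(n_1,n_2)$ at $\delta=0$ from a point in the range of $Q$. Throughout the word, $a=x$ and all $a_g$ are constant. The variable $b$ is the unique periodic solution of

$$b^+=b-\theta\sum_{g\in S_t}\alpha_g(b-B_gx).$$

It is linear in $x$ and lies in the convex hull of the points $B_gx$. During the rounds with active set $\{i,3\}$, it approaches $\alpha_iB_ix/(\alpha_i+\alpha_3)$ geometrically.

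By (16), for small $\delta$ the word changes $x$ from this starting point by

$$\frac{\delta\theta}\chi\sum_t\sum_{g\in S_t}\alpha_gB_g^\top(b^t-B_gx)+O(\delta^2)=-\delta\,\Gamma x+O(\delta^2),$$

where

$$\Gamma=\sum_{i=1}^2n_i\beta_iB_i^\top B_i+O(1),\qquad \beta_i=\frac{\theta\alpha_i\alpha_3}{\chi(\alpha_i+\alpha_3)}.$$

The $O(1)$ term is bounded independently of $n_1,n_2$. By Lemma 1, repeating the word $\lfloor t/\delta\rfloor$ times gives a matrix that converges as $\delta\downarrow0$. The limit sends $(x,a_G)$ to $(e^{-t\Gamma}x,a_G)$, and its range lies in $\{e=0\}$.

**Step 5: One period.** For a large integer $N$, let

$$W_j=W\big(\lceil Nt_{j1}/\beta_1\rceil,\lceil Nt_{j2}/\beta_2\rceil\big),$$

and let $\Gamma_j$ be its matrix from Step 4. Then $\Gamma_j/N\to C_j$. Fix $N$ so that $Z(Y)$ is unstable for $Y=e^{-\Gamma_m/N}\cdots e^{-\Gamma_1/N}$.

One period consists of $\lfloor1/(N\delta)\rfloor$ copies of $W_1$, then as many of $W_2$, and so on through $W_m$, followed by the single round $\{G\}$. As $\delta\downarrow0$, the part before the last round converges to a map that sends $(x,a_G)$ to $(Yx,a_G)$ and leaves $e=0$.

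At $\delta=0$ and $e=0$, the last round adds $\nu(x-a_G)$ to $a_G$ and leaves $p$ unchanged. It therefore adds $\gamma\nu(x-a_G)$ to $x$. The limiting period map thus acts on the slow coordinates by $Z(Y)$, so it is unstable. Fix $\delta>0$ small enough that the actual period map is unstable and every $W_j$ occurs. The resulting schedule is fair and has no full round.

**Step 6: Independent normals.** Enlarge the space to $\mathbb R^{Gm}$, and add all the new coordinate directions to each $H_g$. The old state space is invariant, so the period map remains unstable. Each $H_g^\perp$ has a basis of $m$ vectors. An arbitrarily small perturbation makes these $Gm$ vectors a basis of $\mathbb R^{Gm}$. The projectors vary continuously, so instability persists. ∎

### B.6 Proof of Theorem 4

Take the basis and schedule of Proposition 2. Give client $g$ samples with $\hat y_{gi}\hat x_{gi}=Ln_{gi}$, where $L$ is large and the labels are arbitrary. Let $\bar w$ be the unique vector for which all margins $s_{gi}$ equal one. Then $\|\bar w\|=O(1/L)$. Below, $c,C,r$ denote positive constants independent of $L$.

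**Step 1: The losses.** Put $p_g=\varepsilon_g/\kappa\in(0,1/2)$. For every real $s$,

$$(1-p_g)(1-s)_++p_g(1+s)_+\ge2p_g+\min\{p_g,1-2p_g\}\,|s-1|.$$

Bound each maximum in (2) from below by the average of its entries with weights $1-p_g$ and $p_g$. The terms in $\lambda$ cancel, giving

$$F_g(w)\ge2p_g+cL\operatorname{dist}(w,\bar w+H_g). \tag{17}$$

Choose $r$ so that $\|w\|<r$ implies $|w|_*\le2/\kappa$. Taking $\lambda=2/\kappa$ in (2) shows that

$$F_g(w)=2p_g\qquad\text{if }w\in\bar w+H_g\text{ and }\|w\|<r. \tag{18}$$

Take $L$ large enough that $\|\bar w\|<r/4$. The subspaces $H_g$ intersect only in zero, and the quadratic part of $f$ has gradient $O(1/L)$ at $\bar w$. For large $L$, (17) and (18) therefore give

$$w^*=\bar w,\qquad f(w)-f(w^*)\ge cL\|w-w^*\|. \tag{19}$$

**Step 2: Where the algorithm is affine.** Fix $R>0$. We claim that, for all sufficiently large $L$, the conditions $\|v_g\|\le R$ and $\|w_g\|\le r/2$ imply

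$$w_g=\frac{\Pi_gv_g}{1+\sigma_g}+(I-\Pi_g)\bar w. \tag{20}$$

Indeed, $\rho(v_g-(1+\sigma_g)w_g)$ is a subgradient of $F_g$ at $w_g$. Its norm is at most a constant $C_R$ independent of $L$. Let $w'$ be the projection of $w_g$ onto $\bar w+H_g$, so that $\|w'\|<r$. By (17) and (18),

$$2p_g=F_g(w')\ge F_g(w_g)-C_R\|w_g-w'\|\ge2p_g+(cL-C_R)\|w_g-w'\|.$$

Thus $w_g\in\bar w+H_g$ for large $L$. By (18), $F_g$ is constant near $w_g$ on this affine subspace. Hence $w_g$ minimizes $\tau_g\|\cdot\|^2+\frac\rho2\|\cdot-v_g\|^2$ there, which is (20).

**Step 3: Models control the state.** Moving by $h\in H_g$ leaves the margins of client $g$ unchanged. Increasing $\lambda$ by $|h|_*$ in (2) gives $F_g(w+h)\le F_g(w)+\varepsilon_g|h|_*$. Every subgradient of $F_g$ therefore has an $H_g$-component of norm at most $C$. It follows that $\|\Pi_gv_g\|\le C(1+\|w_g\|)$.

Moreover,

$$\sum_g\alpha_g(I-\Pi_g)v_g=\sum_g\alpha_g(2w_g-\Pi_gv_g)-w.$$

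The sum of the spaces $H_g^\perp$ is direct, so every state satisfies

$$\max_g\|v_g\|\le C\big(1+\|w\|+\max_g\|w_g\|\big). \tag{21}$$

In particular, $v^*$ is bounded independently of $L$.

**Step 4: Trajectories that stay near the solution.** Suppose $\limsup_t\|w^t-w^*\|<\eta\le1$. Each activation of $g$ has the form

$$v_g^+=\Phi_g(v_g)+\theta(w^t-w^*),\qquad \Phi_g(u)=u-\theta\big(J_g(u)-w^*\big).$$

Since $F_g$ is Lipschitz, $\Phi_g(u)-(1-\frac\theta{1+\sigma_g})u$ is bounded in $u$. Hence $V=\limsup_t\max_g\|v_g^t-v_g^*\|$ is finite.

The map $\Phi_g$ is firmly nonexpansive and fixes $v_g^*$. Its successive step lengths from $u$ are nonincreasing, and their squares sum to at most $\|u-v_g^*\|^2$. Therefore

$$\theta\,\|J_g(\Phi_g^j(u))-w^*\|\le\|u-v_g^*\|/\sqrt j.$$

At late times, the result of $j$ actual activations differs from that of $j$ applications of $\Phi_g$ by at most $j\eta$. Taking $j=\lceil\eta^{-1/2}\rceil$ gives

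$$\limsup_t\|w_g^t-w^*\|\le V\eta^{1/4}/\theta+2\eta^{1/2}. \tag{22}$$

By (21), $V\le C(1+V\eta^{1/4})$. We can thus fix $\eta>0$, independently of $L$, so that $V\le2C$ and the right side of (22) is below $r/4$. Step 2 then applies with a value of $R$ independent of $L$. For large $L$, every such trajectory is bounded and eventually satisfies (20) at all times.

**Step 5: These trajectories are exceptional.** Under (20), the period map is affine, and its linear part is the unstable map of Proposition 2. The points with bounded orbits under this affine map lie in a proper affine subspace, which is null.

Every trajectory from Step 4 reaches that subspace after a whole number of periods. No round is full, so Lemma 3 shows that the corresponding initial states lie in a countable union of null sets.

For almost every initial state, therefore, $\limsup_t\|w^t-w^*\|\ge\eta$. By (19), the upper limit of the objective error is at least $cL\eta$. This exceeds $E$ when $L$ is large enough. ∎
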